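# How Many Studies Does a Specialist Need? Minimax Rates for Cross-study Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Predictions for one small study can often be improved with data from related studies. We determine how much data this takes when the distribution of the studies is unknown. Our benchmark is the best predictor that knows this distribution and is a multilinear polynomial of degree $r$ in the outcomes of the target study. For $r=1$ it is at least as accurate as every linear mixed model and every Gaussian process. The only structural assumption is that a *single* large study could be learned with cumulative Kullback–Leibler regret $d$. With $K$ source studies of size $n$, and target sizes averaged over $0,\dots,m-1$ for some $m\le n$, we prove that the minimax regret is of order
$$\min\Big\{1,\ \frac dm,\ \frac{m^r}{K}+\sqrt{\frac{m^r d}{Kn}}\Big\}$$
for every fixed $r\ge1$, with no logarithmic factors. When $d\ge m$, on the order of $m^r(1+d/n)$ studies are therefore necessary and sufficient at fixed accuracy, even if no source is large enough to be learned on its own. We extend this count to every class of large enough VC dimension and to targets of a fixed size, and we prove an oracle inequality for penalized stacking.

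## 1 Introduction

Clinical and environmental datasets often come as collections of studies that record the same variables in different populations. Patil and Parmigiani (2018) proposed to train one prediction function on each study and to combine these functions by stacking. Ren et al. (2020) separated two goals. A *generalist* predicts in a study from which nothing has been observed. A *specialist* predicts in a study for which some data are available, and borrows information from the others.

The theory of multi-study stacking has concentrated on generalists (Guan et al., 2019; Ren et al., 2020). For specialists, Ren et al. show that stacking with data reuse can fail to borrow at all. They propose a penalized version and support it with simulations. The natural competitor is a hierarchical model, which borrows well if the distribution $F$ of the studies is correctly specified. This leaves a basic question open. If nothing is known about how the studies resemble each other, how many are needed to predict as well as a hierarchical model that is given $F$?

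Existing answers restrict $F$ or the way in which studies are related. Efron and Morris (1972) and Jin et al. (2024) estimate the covariance of finitely many random effects. Baxter (1997) and Jeon et al. (2024) bound the regret by the information in a hyperparameter, which can be exponentially large in $d$ when $F$ is unrestricted. Yang et al. (2015) estimate a smooth prior on a VC class, at rates whose exponent deteriorates with the dimension. Aliakbarpour et al. (2024) assume a shared representation. For linear representations of $p$ covariates they obtain an improper learner that needs $O(p)$ tasks, which anticipates one case of our count. Li and Yang (2026) give minimax rates for monotone functions near a common shape.

In this paper we leave $F$ free and order the oracles by how they use the target's outcomes. Order zero is the best generalist. Order one is the best linear predictor, and higher orders allow interactions. The same hierarchy is used by Schramm and Wein (2022) as a model of computation. Here it turns out to govern the number of studies.

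Our main result, Proposition 2, is the minimax regret at every fixed order $r\ge1$. It does not require the single-study fits to be accurate. The main tool, Proposition 1, compares the actual sources with $T$ imaginary studies conducted on the target's own covariates. Any procedure that uses such *matched* studies can be imitated at a cost of order $Td/(Kn)$. To our knowledge both results are new.

## 2 Specialist Predictions

### 2.1 Notation

A study is a conditional distribution $P(dy\mid x)$ of a real outcome given covariates in a standard Borel space $\mathcal X$. A *population* is a pair $\omega=(F,F_X)$. The studies $P_0,P_1,\dots,P_K$ are iid from $F$. All covariates are iid from $F_X$, independently of the studies, and the outcomes are conditionally independent. In study $k$ we write $y=f_k(x)+\epsilon$, where $f_k$ is the regression function of $P_k$. This is the hierarchical model of Ren et al. (2020), except that the noise distribution may also vary.

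Studies $1,\dots,K$ are the *sources*. Each has $n$ observations, and $N=Kn$. Study $0$ is the *target*. A specialist $\hat Y$ uses the sources and $i$ observations $(x_{1:i},y_{1:i})$ from the target to predict at a new point $x_{i+1}$. Its risk is
$$\psi_i(\hat Y)=\mathbb E\big(\hat Y(x_{i+1})-f_0(x_{i+1})\big)^2 .$$

### 2.2 Oracle specialists

A rule has *order $r$* if it has the form
$$\sum_{S\subseteq\{1,\dots,i\},\ |S|\le r} a_S(x_1,\dots,x_{i+1})\prod_{s\in S}y_s , \tag{1}$$
with arbitrary measurable coefficients $a_S$. Let $\psi_i^{(r)}$ be the infimum of the risk over such rules. The coefficients may depend on $\omega$.

The order-zero oracle predicts the mean of $f_0$. The order-one oracle is the posterior mean of a Gaussian hierarchical model with the true means and covariances. It is at least as accurate as kernel regression with any kernel, and as ridge regression on any representation, chosen with knowledge of $F$. For outcomes in $\{-1,1\}$ and $r\ge i$, the oracle is the full Bayes rule.

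Fix $m\le n$, and put
$$b=\binom mr,\qquad B=\sum_{j\le r}\binom mj .$$
For a class $\Omega$ of populations, the minimax regret is
$$\mathrm{Reg}_r(\Omega)=\inf_{\hat Y}\ \sup_{\omega\in\Omega}\ \frac1m\sum_{i=0}^{m-1}\big(\psi_i(\hat Y)-\psi_i^{(r)}\big).$$
This is the average excess error when the target enrolls $m$ participants and each outcome is predicted from the earlier ones. Section 4.3 treats a target of fixed size.

### 2.3 Complexity of a single study

We say that $\Omega$ has *complexity $d$* if the following hold for all $\omega\in\Omega$.

**A1.** $|f_k|\le1$, and $\mathbb E[e^{t\epsilon}\mid x,P_k]\le e^{t^2/2}$ for all $t$. Also $F_X\ll\lambda$, for a $\sigma$-finite measure $\lambda$ that does not depend on $\omega$.

**A2.** There is a learner $Q$, not depending on $\omega$, that returns predictive distributions $Q(dy_s\mid x_{1:s},y_{1:s-1})$ and satisfies
$$\mathbb E\,\mathrm{KL}\big(\mathbb P_\omega(y_{1:N}\in\cdot\mid x_{1:N})\ \big\|\ Q(\cdot\mid x_{1:N})\big)\le d .$$
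Here all $N$ observations come from one study drawn from $F$.

By convexity, A2 holds whenever $Q$ has cumulative Kullback–Leibler risk at most $d$ on each possible study. It then places no condition on the relations between studies. For example, if the studies belong to a known list of $M$ candidates, then $d=\log M$ for every $F$. If $f_k(x)=\beta_k^\top x$ in $\mathbb R^p$, with $\|\beta_k\|,\|x\|\le1$ and $N(0,\sigma^2)$ noise for a known $\sigma\le 1$, then a standard normal prior gives $d=\frac12+\frac p2\log(1+N/(p\sigma^2))$ for every distribution of $\beta_k$.

## 3 Specialist stacking

### 3.1 Stacking with matched studies

Suppose for the moment that $T$ further independent studies from $F$ have each recorded outcomes at the target's covariates $x_1,\dots,x_{i+1}$. A *matched procedure* $A$ is any prediction in $[-1,1]$ computed from these outcomes and from $(x_{1:i+1},y_{1:i})$.

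With matched studies, finding the coefficients in (1) is a regression problem in which each study is one observation. Let $\phi_t$ be the vector of monomials in (1), evaluated on study $t$, with $t=0$ for the target. Let $z_t$ be the outcome of study $t$ at $x_{i+1}$. Set $\Gamma=\sum_{t=0}^T\phi_t\phi_t^\top$ and $h=\phi_0^\top\Gamma^+\phi_0$. We use the stack
$$A^*=\sum_{t=1}^T w_tz_t,\qquad w_t=(1-h)\,\phi_0^\top\Gamma^+\phi_t , \tag{2}$$
clipped to $[-1,1]$. This is the predictor of Forster and Warmuth (2002), applied across studies. Its regret is at most $4B/(T+1)$ (Lemma 3).

### 3.2 Stacking without matched studies

Real sources are not matched. When $n$ is much smaller than $d$, their outcomes at the target's covariates may be almost unpredictable. One remedy is to simulate a library of matched studies from $Q$ and to let the data reweight it. Given a matched procedure $A$, the *simulated-library stack* has four steps.

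1. For each $k\le K$, list the first $m$ observations of sources $1,\dots,k-1$, study by study, followed by the target.
2. Along this list of covariates, let $Z$ consist of $T$ independent outcome sequences generated by $Q$.
3. For observation $s$, let $p_s(Z)$ be the prediction of $A$ from the earlier observations of the same study, with $Z$ supplying the matched outcomes. Let $\hat y_s$ be the mean of $p_s(Z)$ after the law of $Z$ is reweighted by $\exp\{-\frac1{18}\sum_{s'<s}(y_{s'}-p_{s'}(Z))^2\}$.
4. Average over $k$ the predictions obtained for the target.

This stack discards all but $m$ observations of each source. The second part of the next proposition shows that all $n$ can be put to use.

**Proposition 1.** *Let $\Omega$ have complexity $d$, let $m\le n$, and let $A$ be any matched procedure that uses $T$ studies.*

*(i) For all $\omega\in\Omega$, the simulated-library stack satisfies $\sum_{i<m}(\psi_i(\hat Y)-\psi_i(A))\le 18\,Td/K$.*

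*(ii) If $T\le K/2$, then for every $\mathcal I\subseteq\{0,\dots,m-1\}$ there is a specialist such that, for all $\omega\in\Omega$,*
$$\sum_{i\in\mathcal I}\big(\psi_i(\hat Y)-\psi_i(A)\big)\le 32\,\frac{Tdm}{Kn}.$$

The specialist does not recover the missing matched outcomes. The proof shows that, once the sources are known, those outcomes carry little further information about the target. Balancing $B/T$ against $Td/(Kn)$ then gives the rate. A similar balance between sampling a library and describing it underlies convex aggregation (Juditsky and Nemirovski, 2000).

## 4 Properties of specialist prediction models

### 4.1 The minimax regret

**Proposition 2.** *Let $1\le r\le m/4$, $m\le n$, $K\ge1$ and $d>0$. Define*
$$\Delta=\min\Big\{1,\ \frac dm,\ \frac bK+\sqrt{\frac{bd}{Kn}}\Big\}.$$

*(i) Every class of complexity $d$ has $\mathrm{Reg}_r(\Omega)\le30\,\Delta$.*

*(ii) There is a class of complexity $d$, with binary outcomes, finite $\mathcal X$ and known $F_X$, for which $\mathrm{Reg}_r(\Omega)\ge c_r\Delta$, where $c_r=22^{-2r}/20000$.*

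For $\varepsilon<c_r\min\{1,d/m\}$, the number of sources needed in the worst case for regret $\varepsilon$ is therefore
$$\frac{m^r}{\varepsilon}+\frac{m^r d}{n\,\varepsilon^2},$$
up to factors depending only on $r$. We note three consequences.

First, sources too small to be learned separately are still useful. For $m\le n\le d$ the regret depends on the sources only through their total size $Kn$. At fixed accuracy, enlarging the sources beyond $n=d$ brings only a constant factor, and further gains require more studies.

Second, for $r=1$ and $m=n$ the rate is $\min\{1,d/n,\sqrt{d/K}\}$. Matching every linear mixed model takes about $d/\varepsilon^2$ studies whatever their size, up to the point at which borrowing is no longer needed.

Third, each additional order multiplies the number of studies by a factor proportional to $m$. The full Bayes rule is at least as accurate as every oracle in the hierarchy. So when $d\ge m$, no number of sources polynomial in $m$ guarantees vanishing regret against it.

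### 4.2 Classes of finite VC dimension

Proposition 2(ii) exhibits one difficult class. At fixed accuracy, every sufficiently rich class of binary functions behaves in the same way.

**Proposition 3.** *Let $1\le r\le m/4$ and $m\le n$. Let $\mathcal X$ be countable, and let $\mathcal F\subseteq\{-1,1\}^{\mathcal X}$ have finite VC dimension $V\ge3m$. Let $\Omega$ contain all populations with $y=f_k(x)$ and $f_k\in\mathcal F$. For $\varepsilon\le c_r$, the smallest $K$ with $\mathrm{Reg}_r(\Omega)\le\varepsilon$ satisfies*
$$c_r\,b\Big(1+\frac Vn\Big)\ \le\ K\ \le\ C\,b\Big(\frac1\varepsilon+\frac{V}{n\varepsilon^2}\log^2\frac b\varepsilon\Big),$$
*where $C$ is a universal constant.*

### 4.3 Targets of a fixed size

When the outcomes are noisy, the count of studies does not depend on averaging over target sizes. In the next result both the specialist and the oracle use exactly $m$ target observations.

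**Proposition 4.** *Let $r\ge1$ and $1\le m<n$.*

*(i) Suppose that $\Omega$ has complexity $d$ and that $\mathrm{var}(\epsilon\mid x,P_k)\ge\sigma^2>0$. There is a specialist such that, for all $\omega\in\Omega$,*
$$\psi_m(\hat Y)-\psi_m^{(r)}\le C_{r,\sigma}\Big\{\frac BK+\Big(\frac{Bd}{Kn}\Big)^{1/3}\Big\}.$$

*(ii) There are constants $c,C>0$, depending only on $r$, with the following property. If $m\ge C$, $d\ge Cm$ and $K\le c\,m^r(1+d/n)$, then some class as in (i), with $\sigma^2=3/4$, has $\sup_\omega(\psi_m(\hat Y)-\psi_m^{(r)})\ge c$ for every specialist.*

### 4.4 Penalized stacking

When the sources are large, the order-one oracle can be matched at little computational cost. Let $\hat Y_k$, with $|\hat Y_k|\le1$, be obtained by applying an arbitrary fixed learner to source $k$. Write $\hat Y_w=\sum_kw_k\hat Y_k$ and $\eta^2=\mathbb E\int(\hat Y_k-f_k)^2dF_X$. Using $m$ target observations, set
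$$\hat w=\underset{\sum_k w_k=1}{\arg\min}\ \sum_{s=1}^m\big(y_s-\hat Y_w(x_s)\big)^2+K\sigma^2\|w-K^{-1}\mathbf 1_K\|_2^2 . \tag{3}$$
This is the penalized specialist of Ren et al. (2020), with a library of source fits and uniform generalist weights. It is also a Gaussian process with empirical mean and covariance, as considered by Lin et al. (2026).

**Proposition 5.** *Assume only that $|f_k|\le1$ and $\mathrm{var}(\epsilon\mid x,P_k)=\sigma^2>0$. Let $\kappa=1+\sigma^{-2}$, $m\geq 1$ and $K\ge8\kappa m$. Then*
$$\psi_m(\hat Y_{\hat w})-\psi_m^{(1)}\le 48\,\kappa\,\frac mK+24\,\kappa^2\eta^2 .$$

**Remark.** The procedures behind Propositions 1–4 are not computationally efficient, and Proposition 1(ii) is an existence result. For a single target size we determine the number of studies at fixed accuracy. We do not know whether the exponent $1/3$ in Proposition 4 can be raised to $1/2$. Sources smaller than the target are not covered.

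## A Proof of Proposition 1

We use the Donsker–Varadhan inequality $\mathbb E_\mu g\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^g$. We also use the fact that a conditional mutual information $I(U;V\mid H)$ is at most $\mathbb E\,\mathrm{KL}(\mathbb P_{U\mid V,H}\|R_H)$ for any kernel $R_H$. By the chain rule, A2 also holds for studies with fewer than $N$ observations.

### A.1 Part (i)

This is a progressive mixture argument, as in Juditsky et al. (2008). Run steps 2 and 3 on $K$ studies of size $m$. Put $\rho=1/18$ and
$$\ell_s(Z)=(y_s-p_s(Z))^2-(y_s-\hat y_s)^2 .$$
Let $f$ be the regression value at observation $s$, and let $u=p_s(Z)-\hat y_s$ and $z=2\rho u(f-\hat y_s)$. Then $|z|\le1/2$ and $z^2\le16\rho^2u^2=(\rho-2\rho^2)u^2$. Integrating over the noise of $y_s$ with A1 gives
$$\mathbb E_\epsilon\, e^{-\rho\ell_s(Z)}\le e^{z-\rho u^2+2\rho^2u^2}\le e^{z-z^2}\le1+z .$$
Under the weights of step 3, $z$ has mean zero. By induction on $s$, $\mathbb E\,\mathbb E_{Z\sim Q^{\otimes T}}\exp\{-\rho\sum_s\ell_s(Z)\}\le1$.

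Now let $Z'$ hold the outcomes of $T$ independent studies from $F$ along the same covariates. The Jensen and Donsker–Varadhan inequalities, with A2, give $-\mathbb E\sum_s\ell_s(Z')\le18Td$. Each $p_s(Z')$ is $A$ applied to true matched studies. Hence the sum of the risks of the $\hat y_s$ is at most $K\sum_{i<m}\psi_i(A)+18Td$. The target in the $k$-th list has the same law as the $k$-th study here, so convexity completes the proof. □

### A.2 Part (ii)

We first reduce the claim to a Bayesian one. Cannella et al. (2026) make the same reduction for empirical Bayes regret.

**Lemma 1.** *Let $g$ be a real function on $\Omega$. Suppose that, for every finitely supported prior on $\Omega$, some specialist with values in $[-1,1]$ makes the prior mean of $\sum_{i\in\mathcal I}\psi_i(\hat Y)-g(\omega)$ nonpositive. Then a single specialist makes it nonpositive for all $\omega\in\Omega$.*

*Proof.* We may take $\lambda$ to be a probability measure. Let $\nu_i$ be the law of the data and the new point when covariates are drawn from $\lambda$ and the outcomes of each study are generated by $Q$. By A1 and A2, $\nu_i$ dominates the corresponding law under every $\omega$.

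The specialists form the product of the unit balls of the spaces $L^\infty(\nu_i)$, which is convex and weak\* compact. Each $\psi_i$ is a squared $L^2$ distance plus a constant. It is therefore a supremum of weak\* continuous affine functions, and so is convex and lower semicontinuous.

Fan (1953, Theorem 2) states that $\min\sup=\sup\min$ for a function that is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in the other variable. We apply it with the finitely supported priors as the second variable. □

The next inequality is standard (see Xu and Raginsky, 2022).

**Lemma 2.** *Let $y=f+\epsilon$ with $|f|\le1$ and $\mathbb E[e^{t\epsilon}\mid f,H,W]\le e^{t^2/2}$ for all $t$. Then*
$$\mathbb E\big(f-\mathbb E[f\mid H]\big)^2\le\mathbb E\big(f-\mathbb E[f\mid H,W]\big)^2+4I(y;W\mid H).$$

*Proof.* By Hoeffding's lemma, $\mathbb E[e^{t(y-\mathbb E[f\mid H])}\mid H]\le e^{t^2}$. Let $\delta=\mathbb E[f\mid H,W]-\mathbb E[f\mid H]$. The Donsker–Varadhan inequality gives $t\delta\le t^2+\mathrm{KL}(\mathbb P_{y\mid H,W}\|\mathbb P_{y\mid H})$. Take $t=\delta/2$, and note that the two risks differ by $\mathbb E\delta^2$. □

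Let $\omega$ be drawn from a finitely supported prior. We may assume $T\ge1$.

*An array of potential outcomes.* Let $J=\lfloor n/m\rfloor\ge n/(2m)$. Split the first $Jm$ covariates of source $k$ into blocks $X_{k,1},\dots,X_{k,J}$ of size $m$, and let $\mathbf X$ collect all $KJ$ blocks. For each source $t$ and each block $(k,j)$, generate outcomes $Y^t_{k,j}$ from $P_t$ at $X_{k,j}$, conditionally independently. We call $t$ a row and $(k,j)$ a column. Only the entries $Y_{k,j}:=Y^k_{k,j}$ are observed.

**All mutual informations below are conditional on $\mathbf X$.** The array has three properties.

(a) Given $(\omega,\mathbf X)$, the rows $Y^1,\dots,Y^K$ are iid.

(b) The joint law is unchanged if the columns are permuted together with their covariates.

(c) $I(Y^t;\omega)\le d$, by A2.

*The library.* Let $\delta_j$ be the information about $\omega$ in one entry of a row, given $j$ other entries of that row. By (b), it does not depend on which entries are chosen. By (c), $\delta_0+\dots+\delta_{J-1}\le d$. Choose $j_*<J$ with $\delta_{j_*}\le d/J$. This pigeonhole step is familiar from the pinning lemma (Montanari, 2008). Define
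$$Z=(Y^1,\dots,Y^T),\qquad H=(Y_{t,j}:\ t\le T,\ j\le j_*),\qquad W_{k,j}=(Y^t_{k,j}:\ t\le T).$$
For $k>T$, the variable $W_{k,j}$ is a library of $T$ studies matched to block $(k,j)$. Since $H$ is a function of $Z$, (a) and (c) give
$$I(Z;\omega\mid H)\le I(Z;\omega)\le Td. \tag{4}$$
Given $(\omega,\mathbf X,H)$, the $T$ entries of $W_{K,J}$ are independent, and each depends on $H$ only through its own row. Compare their joint law with the product of their laws given $\mathbf X$ and their own row's part of $H$. This yields
$$I(W_{K,J};\omega\mid H)\le T\delta_{j_*}\le Td/J. \tag{5}$$

*A block about which the library says little.* For $k>T$, write $Y_{k,\cdot}=(Y_{k,1},\dots,Y_{k,J})$ and set
$$H_k=(H,Y_{T+1,\cdot},\dots,Y_{k-1,\cdot}),\qquad U_{k,j}=(Y_{k,1},\dots,Y_{k,j-1}).$$
By the chain rule,
$$I(W_{k,j};Y_{k,j}\mid H_k)\le I(W_{k,j};U_{k,j}\mid H_k)+I(W_{k,j};Y_{k,j}\mid H_k,U_{k,j}). \tag{6}$$
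We sum each term on the right over $k>T$ and $j\le J$. Let $O=(Y_{T+1,\cdot},\dots,Y_{K,\cdot})$. By (a), $O$ is independent of $Z$ given $(\omega,\mathbf X)$.

The second term is at most $I(Z;Y_{k,j}\mid H_k,U_{k,j})$. These quantities sum to $I(Z;O\mid H)\le I(Z;\omega\mid H)$, which is at most $Td$ by (4).

For the first term, note that neither column $(k,j)$ nor column $(K,J)$ occurs in $(H_k,U_{k,j})$. Swapping these two columns and using (b),
$$I(W_{k,j};U_{k,j}\mid H_k)=I(W_{K,J};U_{k,j}\mid H_k)\le I(W_{K,J};Y_{k,\cdot}\mid H_k).$$
The right side sums over $k$ to $I(W_{K,J};O\mid H)\le I(W_{K,J};\omega\mid H)$, which is at most $Td/J$ by (5). Summing also over $j$ gives $Td$.

There are $(K-T)J$ pairs $(k,j)$. By (6), one of them satisfies
$$I(W_{k,j};Y_{k,j}\mid H_k)\le\frac{2Td}{(K-T)J}\le\frac{8Tdm}{Kn}. \tag{7}$$

*The specialist.* Write $(x_{1:m},y_{1:m})$ for this block, and let
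$$\mu_i=\mathbb E\big[f_k(x_{i+1})\mid\mathbf X,H_k,y_{1:i}\big].$$
If we also conditioned on $W_{k,j}$, the risk would be at most the prior mean of $\psi_i(A)$, because $A$ is a function of the conditioning variables. Lemma 2, the chain rule and (7) therefore give
$$\sum_{i\in\mathcal I}\mathbb E\big(f_k(x_{i+1})-\mu_i\big)^2\le\sum_{i\in\mathcal I}\mathbb E\,\psi_i(A)+\frac{32Tdm}{Kn}.$$
The variable $H_k$ consists of observed outcomes from sources $1,\dots,k-1$. Evaluate the function $\mu_i$ on the source data, with $(x_{1:i+1},y_{1:i})$ replaced by the target's observations and the new point. Since study $0$ has the same law as study $k$, the risk is unchanged. Lemma 1 completes the proof. □

## B Proof of Proposition 2

### B.1 Upper bound

The following is the argument of Forster and Warmuth (2002), in the form given by Mourtada et al. (2021).

**Lemma 3.** *Under A1, if (1) has at most $B$ monomials, then $\psi_i(A^*)\le\psi_i^{(r)}+4B/(T+1)$.*

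*Proof.* Condition on $x_{1:i+1}$, and let $z_0$ be the target's outcome at $x_{i+1}$. The pairs $(\phi_t,z_t)$, $0\le t\le T$, are iid. Let $u=\phi_0^\top\Gamma^+\sum_{t\ge1}z_t\phi_t$. Before clipping, (2) equals $(1-h)u$, while the least squares fit to all $T+1$ pairs takes the value $u+hz_0$ at $\phi_0$. Expanding,
$$\big(z_0-(1-h)u\big)^2-\big(z_0-u-hz_0\big)^2=(2h-h^2)(z_0^2-u^2)\le2hz_0^2 .$$
By exchangeability, $\mathbb E(z_0-u-hz_0)^2\le\mathbb E(z_0-a^\top\phi_0)^2$ for every $a$, and $\mathbb Eh\le B/(T+1)$. By A1, $\mathbb E[z_0^2\mid\phi_0,\dots,\phi_T]\le2$. Now subtract the noise variance from both sides and integrate over the covariates. Clipping cannot increase the risk. □

Let $\tau=m/|\mathcal I|$ and $T=\lfloor\min\{K/2,\ \sqrt{BKn/(8\tau d)}\}\rfloor$. Lemma 3 and Proposition 1(ii) give a specialist with
$$\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\big(\psi_i(\hat Y)-\psi_i^{(r)}\big)\le\frac{4B}{T+1}+\frac{32\tau Td}{Kn}\le\frac{8B}K+23\sqrt{\frac{\tau Bd}{Kn}}. \tag{8}$$
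For $r\le m/4$ we have $B\le3b/2$. Taking $\tau=1$ gives the third term of $\Delta$. Predicting zero gives the first.

For the second term, fix a finitely supported prior and use the posterior mean given the target's data alone. The posterior mean given also $\omega$ has risk at most $\psi_i^{(r)}$. By Lemma 2 with $W=\omega$, the total regret is at most
$$4\sum_{i<m}I(y_{i+1};\omega\mid x_{1:i+1},y_{1:i})\le4d,$$
where we compared each predictive law with that of $Q$. Lemma 1 gives $\mathrm{Reg}_r(\Omega)\le4d/m$. □

### B.2 Lower bound

Fix an integer $L\ge2m$ and $0<a\le1$. Let $\mathcal X$ consist of $m$ *input* points, each of probability $1/(2m)$, and $L$ *output* points, each of probability $1/(2L)$. A study is a sign vector $f=(u,v)\in\{-1,1\}^m\times\{-1,1\}^L$, and $y=f(x)$. Write $u^S=\prod_{s\in S}u_s$. For $\theta_1,\dots,\theta_L\in\mathbb R^b$, put
$$G_j(u)=\sum_{|S|=r}\theta_{j,S}\,u^S .$$
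Under $F_\theta$, the vector $u$ is uniform, and given $u$ the signs $v_j$ are independent with means $a\sin G_j(u)$.

Let $\Pi$ be the uniform distribution on sign vectors. A sign with mean $\mu$ has divergence between $\mu^2/2$ and $\mu^2$ from a uniform sign. Hence $\mathrm{KL}(F_\theta\|\Pi)\le La^2$. Taking $Q$ to be the Bayes learner with prior $\Pi$, the class $\Omega_{L,a}$ of these populations has complexity $La^2$.

**Lemma 4.** *Let $\gamma=22^{-r}/33$ and $\pi=\min\{1,n/(2L)\}$. Then $\mathrm{Reg}_r(\Omega_{L,a})\ge a^2(\gamma-2a^2K\pi/b)$.*

*Proof.* Draw the $\theta_j$ independently from $N(0,I_b/b)$ and average all risks over $\theta$. As a baseline, take the rule that copies the outcome at a point already seen in the target, and otherwise predicts zero. The *gain* of a rule is the baseline risk minus its own risk.

*The oracle's gain.* Let $R$ be the set of inputs among $x_{1:i}$, and let $\alpha=\binom{|R|}r/b$. Modify the baseline by predicting $ae^{-1/2}\tilde G_j$ at an unseen output $j$, where $\tilde G_j=\sum_{S\subseteq R,|S|=r}\theta_{j,S}u^S$. This rule has order $r$.

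Given $u$ and $R$, the pair $(G_j,\tilde G_j)$ is Gaussian, with $\mathrm{var}\,G_j=1$ and $\mathrm{var}\,\tilde G_j=\mathrm{cov}(G_j,\tilde G_j)=\alpha$. Gaussian integration by parts gives $\mathbb E[\tilde G_j\sin G_j]=\alpha e^{-1/2}$. The gain at an unseen output is thus $a^2\alpha/e$. Given $x_{1:i}$, the new point is an unseen output with probability at least $1/4$.

The mean of $\alpha$ is at least the probability that $r$ specified inputs each appear exactly once. For $m/2\le i<m$,
$$\mathbb E\alpha\ge\frac{i!}{(i-r)!}\,(2m)^{-r}\Big(1-\frac r{2m}\Big)^{m}\ge(8e)^{-r}\ge22^{-r}.$$
At least $m/3$ values of $i$ lie in this range. The oracle's average gain is therefore at least $a^222^{-r}/(12e)\ge\gamma a^2$.

*The specialist's gain.* Let $\mathcal S$ consist of the source data together with the full vector $u$ of every source. Revealing these vectors can only help the specialist. Given $\mathcal S$, the $\theta_j$ are independent. In expectation, output $j$ is sampled in at most $K\pi$ sources. Each of them reveals one sign, with divergence at most $a^2$ from uniform. Hence $I(\theta_j;\mathcal S)\le a^2K\pi$.

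Let $\bar v_j(u)=a\,\mathbb E[\sin G_j(u)\mid\mathcal S]$, and let $\|\cdot\|$ be the $L^2$ norm for uniform $u$. The map $\theta_j\mapsto\sin G_j$ is 1-Lipschitz into this space and has prior mean zero. Talagrand (1996) proves that $W_2^2(\nu,N(0,I_b/b))\le(2/b)\,\mathrm{KL}(\nu\|N(0,I_b/b))$ for every distribution $\nu$. Applied to the posterior of $\theta_j$, this gives
$$\mathbb E\|\bar v_j\|^2\le2a^4K\pi/b. \tag{9}$$

Given $\mathcal S$, the target has uniform $u$ and conditionally independent $v_j$ with means $\bar v_j(u)$. Given also $x_{1:m}$, the divergence of the law of $y_{1:m}$ from its law under $\Pi$ is therefore at most the sum of $\|\bar v_j\|^2$ over the sampled outputs. There are at most $m/2$ of these in expectation. By (9), the expected divergence is at most $ma^4K\pi/b$.

The best prediction is the conditional mean $\mu_i$ of $y_{i+1}$. Its gain is $\mu_i^2$ at an unseen point and zero at a seen point. By the chain rule, the expected sum of these gains is at most twice the expected divergence. The average gain of any specialist is thus at most $2a^4K\pi/b$. □

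To finish, choose
$$a^2=\min\Big\{1,\ \frac d{2m},\ \frac\gamma4\max\Big(\frac bK,\sqrt{\frac{bd}{Kn}}\Big)\Big\},\qquad L=\lfloor d/a^2\rfloor .$$
Then $L\ge2m$, $La^2\le d$ and $\pi\le\min\{1,na^2/d\}$. Whichever term attains the maximum, $a^2K\pi/b\le\gamma/4$. Since $a^2\ge\gamma\Delta/8$, Lemma 4 gives regret at least $\gamma a^2/2\ge\gamma^2\Delta/16\ge c_r\Delta$. □

## C Proof of Proposition 3

For the lower bound, place the construction of Section B.2 on a shattered set, with $a=1$ and $L=V-m$. Then $L\ge2m$ and $\pi\le\min\{1,n/V\}$. If $K\le\gamma b(1+V/n)/8$, then $K\pi\le\gamma b/4$, and Lemma 4 gives regret at least $\gamma/2>c_r$. Since $\gamma/8\ge c_r$, the lower bound follows.

For the upper bound we use the one-inclusion predictor of Haussler et al. (1994). For any $f\in\mathcal F$ and iid covariates, it predicts $f(x_s)$ from the preceding labeled points with error probability at most $2V/s$. Let $Q$ assign probability $1-p_s$ to this prediction, where $p_s=\min\{1/2,2V/s\}$. Its expected logarithmic loss is $\log2$ for $s\le4V$, and at most $p_s\log(1/p_s)+2p_s$ afterwards.

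Summing over $s\le N$ shows that A2 holds with $d=C'V\log^2(e+N/V)$, for a universal constant $C'$. By Proposition 2(i), the regret is at most $\varepsilon$ once $K\ge60b/\varepsilon$ and $N/V\ge C''b\,\varepsilon^{-2}\log^2(b/\varepsilon)$, for a universal constant $C''$. □

## D Proof of Proposition 4

Let $\kappa=1+\sigma^{-2}$. We first show that noise makes the oracle's risk vary slowly with the sample size.

**Lemma 5.** *For $m/2\le i\le m$, we have $\psi_i^{(r)}\le\psi_m^{(r)}+4(1+\kappa)^r(1-i/m)$.*

*Proof.* Let $\delta=1-i/m$. In an order-$r$ rule for $m$ observations, replace each $y_s$ by $\xi_sy_s/(1-\delta)$, where the $\xi_s$ are independent Bernoulli$(1-\delta)$ variables. Condition on the study and the covariates. Each outcome keeps its mean, and its variance grows by a factor of at most $1+2\kappa\delta$.

Expand (1) in products of centered outcomes, which are orthogonal. The conditional mean of the rule is unchanged, and its conditional variance grows by a factor of at most $(1+2\kappa\delta)^r$. The risk therefore grows by at most the same factor.

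Given $\xi$ and the covariates with $\xi_s=0$, the new rule has order $r$ and uses $M=\sum_s\xi_s$ observations. Thus $\mathbb E\psi_M^{(r)}\le(1+2\kappa\delta)^r\psi_m^{(r)}$. The oracle risk is nonincreasing in the sample size and at most 1. A binomial distribution with integer mean has that mean as its median, so $\mathbb P(M\le i)\ge1/2$. It follows that
$$\tfrac12\big(\psi_i^{(r)}-\psi_m^{(r)}\big)\le(1+2\kappa\delta)^r-1\le2\delta(1+\kappa)^r,$$
by convexity in $\delta\in[0,1/2]$. □

*Part (i).* Let $\zeta=Bd/(Kn)$. If $\zeta>1$, predict zero. Otherwise put $\delta=\zeta^{1/3}/2$. Apply (8) with $m+1$ in place of $m$ and $\mathcal I=\{m-\lfloor\delta m\rfloor,\dots,m\}$. Then $\tau\le2/\delta$, and $B$ still bounds the number of monomials. Average the resulting prediction functions over $i\in\mathcal I$. By convexity and Lemma 5, the regret of this average is at most
$$\frac{8B}{K}+23\sqrt{2\zeta/\delta}+4(1+\kappa)^r\delta,$$
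which has the stated order.

*Part (ii).* Let $\beta=40^{-r}/22$, and assume $m\ge r/\beta$ and $d\ge2m/\beta$. Modify Section B.2 as follows. Use $p=\lfloor\beta m\rfloor$ inputs, each of probability $1/m$. Spread the remaining probability uniformly over $L=\lfloor d\rfloor$ outputs. Take $a=1$, and replace $b$ by $b'=\binom pr$. Let the outcomes be signs with mean $f=(u,v)/2$. The noise variance is $3/4$, and the class has complexity $d$. We now measure gains relative to predicting zero.

Let $\tilde u_s$ be the first outcome observed at input $s$, and let $\tilde G_j=\sum_{S\subseteq R,|S|=r}\theta_{j,S}\tilde u^S$. Since $\mathbb E[\tilde u_s\mid u]=u_s/2$, the computation in Lemma 4 shows that predicting $2^{-r-1}e^{-1/2}\tilde G_j$ at output $j$ gains $4^{-r-1}\alpha/e$. Here
$$\mathbb E\alpha\ge\frac{m!}{(m-r)!}\,m^{-r}(1-r/m)^m\ge10^{-r}.$$
The outputs have total probability at least $1/2$, so the oracle gains at least $\beta$.

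A specialist gains at most $p/(4m)\le\beta/4$ on the inputs. It gains at most $m/(4L)\le\beta/4$ on outputs already seen in the target. For the other outputs, reveal $u$ and all sampled values $v_j$ in every study. The best prediction is then $\bar v_j(u)/2$. By (9), its gain is at most $K\min\{1,n/L\}/(2b')$.

The regret is therefore at least $\beta/4$ whenever $K\min\{1,n/L\}\le\beta b'/2$. Since $b'\ge(\beta m/(2r))^r$ and $L\ge d/2$, the claim follows. □

## E Proof of Proposition 5

Condition on $x_1,\dots,x_{m+1}$, and identify functions with their vectors of values at these points. We consider affine maps $\mathsf Hg=Hg+h$ whose matrix $H$ has zero diagonal. For a distribution $G$ on $[-1,1]^{m+1}$, define
$$L_G(\mathsf H)=\mathbb E_G\|g-\mathsf Hg\|^2+\sigma^2\|H\|_{\rm HS}^2,\qquad \|\mathsf H\|_G^2=\mathbb E_G\|\mathsf Hg\|^2+\sigma^2\|H\|_{\rm HS}^2 ,$$
where $\|\cdot\|_{\rm HS}$ is the Frobenius norm. Let $\mathsf H_G$ minimize $L_G$. Then $L_G(\mathsf H)-L_G(\mathsf H_G)=\|\mathsf H-\mathsf H_G\|_G^2$.

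Row $s$ of $\mathsf H_G$ is the best affine predictor of coordinate $s$ from noisy versions of the other coordinates. Hence $I-H_G=\Lambda\Theta$, where $\Theta=(\mathrm{cov}_G+\sigma^2I)^{-1}$ and $\Lambda=\mathrm{diag}(1/\Theta_{ss})\preceq(1+\sigma^2)I$. The residual $\rho_G=g-\mathsf H_Gg$ has mean zero, and
$$\|I-H_G\|_{\rm op}\le\kappa,\qquad\mathrm{cov}(\rho_G)\preceq\Lambda\Theta\Lambda\preceq\kappa^2\sigma^2I. \tag{10}$$

From now on, let $F$ be the law of $f=f_1$, let $G$ be the law of $g=\hat Y_1$, and let $G_K$ be the empirical law of $\hat Y_1,\dots,\hat Y_K$. Write $\bar Y$ and $\hat C$ for the mean and covariance of $G_K$, and $X=x_{1:m}$. Solving (3) gives
$$\hat Y_{\hat w}(x)=\bar Y(x)+\hat C(x,X)\big(\hat C(X,X)+\sigma^2I\big)^{-1}\big(y-\bar Y(X)\big),$$
which is the last row of $\mathsf H_{G_K}$. Since the covariates are exchangeable, the regret equals $\mathbb E\|\mathsf H_{G_K}-\mathsf H_F\|_F^2/(m+1)$.

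*Error of the single-study fits.* Let $e=g-f$, $\xi^2=\mathbb E\|e\|^2$ and $\mathsf D=\mathsf H_G-\mathsf H_F$, with linear part $D$. The normal equations give
$$\mathbb E\langle\rho_F,\mathsf Df\rangle=\sigma^2\langle H_F,D\rangle,\qquad \mathbb E\langle\rho_G,\mathsf Dg\rangle=\sigma^2\langle H_G,D\rangle .$$
Subtract the first from the second, and use $\rho_G=\rho_F-\mathsf Df+(I-H_G)e$. With (10) and the Cauchy–Schwarz inequality, we obtain
$$\|\mathsf D\|_F^2=\mathbb E\langle(I-H_G)e,\mathsf Df\rangle+\mathbb E\langle D^\top\rho_G,e\rangle\le\sqrt2\,\kappa\xi\,\|\mathsf D\|_F .$$
By (10), the linear part of $\mathsf D'=\mathsf H_{G_K}-\mathsf H_G$ has operator norm at most $2\kappa$. Hence $\|\mathsf D'\|_F\le\|\mathsf D'\|_G+2\kappa\xi$, and
$$\|\mathsf H_{G_K}-\mathsf H_F\|_F^2\le2\|\mathsf D'\|_G^2+24\kappa^2\xi^2 . \tag{11}$$

*Error from sampling the studies.* We use a leave-one-out argument, in the manner of Mourtada and Rosasco (2022). Fix a row, with parameter $c=(c_0,c')\in\mathbb R\times\mathbb R^m$. Study $k$ contributes
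$$\ell_k(c)=(t_k-c_0-c'^\top z_k)^2+\sigma^2\|c'\|^2,$$
where $(t_k,z_k)\in[-1,1]^{m+1}$ holds the values of $\hat Y_k$. Let $q_k$ be the quadratic part of $\ell_k$, and add an independent study $K+1$. Since $\|z_k-z_{K+1}\|^2\le4m$, we have $q_{K+1}\le8\kappa m\,q_k$ for every $k$. Therefore $q_{K+1}\le\chi\sum_{k\le K}q_k$, where $\chi=8\kappa m/K\le1$.

Let $\hat c$ minimize $\sum_{k\le K}\ell_k$, let $c^+$ minimize $\sum_{k\le K+1}\ell_k$, and put $v=\hat c-c^+$. The first-order conditions give
$$\sum_{k\le K}q_k(v)=\tfrac12\nabla\ell_{K+1}(c^+)^\top v\le\sqrt{\ell_{K+1}(c^+)\,q_{K+1}(v)} .$$
Thus $q_{K+1}(v)\le\chi^2\ell_{K+1}(c^+)$, and $\ell_{K+1}(\hat c)\le(1+\chi)^2\ell_{K+1}(c^+)$. By exchangeability, $\mathbb E\ell_{K+1}(c^+)\le\min_c\mathbb E\ell_1(c)\le1$. The expected excess loss of the row is therefore at most $(1+\chi)^2-1\le3\chi$.

Summing over rows gives $\mathbb E\|\mathsf D'\|_G^2\le3\chi(m+1)$. Averaging over the covariates gives $\mathbb E\xi^2=(m+1)\eta^2$. Substituting both into (11) completes the proof. □
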